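# How often must one observe a random walk in random environment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on $\mathbb Z$ moves in a uniformly elliptic i.i.d. environment with unknown distribution $\nu$. Only its positions at the times $\lfloor k^a\rfloor$, $k\ge1$, are recorded, where $a>1$. We ask whether these snapshots determine $\nu$. The answer depends on the Kesten–Kozlov–Spitzer exponent $\kappa$. If the walk is recurrent, or if $1/a+1/\kappa\ge1$, we construct a strongly consistent estimator of $\nu$ which uses no knowledge of the regime. If $1/a+1/\kappa<1$ and $\nu$ has a density, there are two distinct distributions, arbitrarily close to $\nu$ and with the same $\kappa$, under which the whole infinite sequence of snapshots has mutually absolutely continuous laws.

**Keywords and phrases:** random walk in random environment, non-parametric estimation, low-frequency observations, identifiability, Mellin transform.

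## 1 Introduction

Adelman and Enriquez [AE] showed that one trajectory of a random walk in random environment (RWRE) can reveal the distribution $\nu$ of the environment. On $\mathbb Z$, maximum likelihood was then studied in parametric models [CFLLM, CFLL]. Diel and Lerasle [DL] gave a non-parametric estimator of the distribution function of $\nu$, with rates in every regime, and Havet, Lerasle and Moulines [HLM] treated the density. In another direction, [GN, JL] reconstruct the environment from the values that the walker reads along its path.

All these works use an observation at every step. The estimators of [DL], for instance, are built from the exact number of left steps made from each site. In DNA unzipping experiments, which motivate the model, the walker makes many steps between two measurements [BBCMM], so these numbers are not available. Moreover, the rates of [DL] suggest that the information on the shape of $\nu$ is carried by a few heavily visited sites. It is therefore natural to ask how much of the trajectory can be discarded. To our knowledge, this question has not been considered.

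We suppose that the position is recorded only at deterministic times $t_1<t_2<\cdots$, and we find the critical exponent for the gaps. Let $\kappa$ be the exponent of [KKS], recalled below. For a ballistic walk ($\kappa>1$), gaps of order $t^{1/\kappa}$ around time $t$ still allow $\nu$ to be recovered, and gaps of order $t^{1/\kappa+\varepsilon}$ do not. For recurrent and sub-ballistic walks, gaps of order $t^b$ suffice for every $b<1$. This contrasts with compound Poisson processes, for which Duval [Du] showed that polynomially long gaps rule out non-parametric estimation.

The value $1/\kappa$ has a simple explanation: the deepest trap met before time $t$ holds the walker for a time of order $t^{1/\kappa}$. If the walker is seen many times in one trap, the reversible measure can be read off there. Andreoletti [An] reads the potential of Sinai's walk from its local time in a similar spirit. The new difficulty is that traps are atypical pieces of environment and that, at the critical exponent, very few of them are usable.

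The converse is harder. Beyond the threshold, traps still cause visible delays, and we must show that all these delays together reveal only finitely many parameters. We expand the transform of a crossing time up to the order at which two deep traps interact. The expansion has finitely many coefficients, which we match by the Borsuk–Ulam theorem. Singular expansions for related products of random matrices were predicted by Derrida and Hilhorst [DH]; see [GGG, Ha] for rigorous results. Continuing the Mellin transform of Kesten's series through its functional equation is an idea of [CLNP]. We then replace one distribution by the other in the manner of Lindeberg, using an exchange of paths similar to that of Karlin and McGregor [KM].

Section 2 describes the model and states the results. The estimator is built in Section 3. Section 4 presents the two lemmas behind the impossibility result. The proofs are gathered in Section 5.

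## 2 Setting

Let $\omega=(\omega_x)_{x\in\mathbb Z}$ be i.i.d. with distribution $\nu$ on $(0,1)$. Under the quenched law $\mathbb P_\omega$, the walk $(S_t)_{t\ge0}$ starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. We write $P^s_\omega(x,y)$ for its $s$-step transition probabilities, $T_x$ for the hitting time of $x$, and $\mathbb P^\nu$ or $\mathbb P$ for the annealed law. Put
$$\rho_x=\frac{1-\omega_x}{\omega_x},\qquad \phi(\zeta)=\mathbb E[\rho_0^\zeta].$$
We work under the uniformly elliptic version of the assumption of [DL].

**(H)** The support of $\nu$ is a compact subset of $(0,1)$, and one of the following holds.

- *Recurrent case:* $\mathbb E[\log\rho_0]=0$ and $\nu\ne\delta_{1/2}$. We then set $\kappa=0$.
- *Transient case:* $\mathbb E[\log\rho_0]<0$, the law of $\log\rho_0$ is non-arithmetic, and $\phi(\kappa)=1$ for some $\kappa\in(0,\infty)$.

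The observation times $(t_k)_{k\ge1}$ form a known increasing sequence of positive integers.

**Theorem 1.** *Suppose that $t_{k+1}-t_k=O(t_k^b)$ for some $b\in(0,1)$. There are estimators $\widehat\nu_k=f_k(S_{t_1},\dots,S_{t_k})$ such that, for every $\nu$ satisfying* (H) *with $b\kappa\le1$,*
$$\widehat\nu_k\longrightarrow\nu\quad\text{weakly, }\mathbb P^\nu\text{-almost surely.}$$

**Theorem 2.** *Suppose that $\nu$ has a density and satisfies* (H) *with $\kappa>1$, and let $\varepsilon>0$. There is a non-zero polynomial $h$ with $\sup_{[0,1]}|h|\le\varepsilon$ such that:*

1. *$\nu^+=(1+h)\nu$ and $\nu^-=(1-h)\nu$ are probability measures satisfying* (H) *with the same exponent $\kappa$;*
2. *for every sequence of times with*
$$\liminf_{k\to\infty}\frac{\log(t_{k+1}-t_k)}{\log t_k}>\frac1\kappa,$$
*the laws of $(S_{t_k})_{k\ge1}$ under $\mathbb P^{\nu^+}$ and $\mathbb P^{\nu^-}$ are mutually absolutely continuous.*

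No estimator can converge in probability to the true distribution under both of two such laws. Taking $b=1-1/a$ therefore gives the following answer, where $1/0=\infty$.

**Corollary 3.** *Let $a>1$ and $\kappa\ge0$. The distributions satisfying* (H) *with exponent $\kappa$ can be consistently estimated from $(S_{\lfloor k^a\rfloor})_{k\ge1}$ if and only if*
$$\frac1a+\frac1\kappa\ge1 .$$

**Remark 1.** For a ballistic walk it is thus enough to keep of order $t^{1-1/\kappa}$ of the first $t$ positions. If the distribution function of $\nu$ is continuous, Theorem 1 gives convergence in the uniform norm used in [DL]. We do not study rates.

**Remark 2.** The proof of Theorem 2 gives more than one pair. It produces a set of perturbations $h$, containing balls of every finite dimension, on which the null sets of the law of the snapshots depend on $h$ only through finitely many continuous real parameters.

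We end this section with notation and classical facts. The constants $c,C>0$ may change from line to line. They may depend on $\nu$, on the observation times and on exponents that have been fixed. Define resistances and masses by
$$r_0=1,\qquad r_x=\rho_xr_{x-1},\qquad m_x=\frac1{r_{x-1}}+\frac1{r_x}=\frac{1+\rho_x}{r_x}.$$
The measure $m$ is reversible. Hence $s\mapsto P_\omega^{2s}(x,x)$ is non-increasing, and
$$P^s_\omega(x,y)\le m_y/m_x.\tag{1}$$

In the transient case, put
$$A_x=r_x\sum_{y\le x}m_y,\qquad G_x=m_x\sum_{y\ge x}r_y .$$
Then $A_x$ is the quenched mean time to go from $x$ to $x+1$, and $G_x=\sum_sP_\omega^s(x,x)$ depends only on $(\omega_y)_{y\ge x}$. Both have finite moments of every order $\theta\in(0,\kappa)$, because $\phi(\theta)<1$. Moreover,
$$\mathbb P(G_0>u)\le Cu^{-\kappa},\qquad \mathbb P(T_{-\ell}<\infty)\le Ce^{-c\ell}.\tag{2}$$
The first bound follows from [KKS, Lemma 1]. The second follows by taking a small moment in $\mathbb P_\omega(T_{-\ell}<\infty)\le\sum_{y\ge0}r_y/r_{-\ell}$.

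## 3 Estimation from the snapshots

The observation times may all be even, in which case only even sites are seen. This is enough. Indeed, $m_0/m_j=(1+\rho_0)\rho_1\cdots\rho_j/(1+\rho_j)$ for $j\ge1$, so by independence
$$\phi(k)^2=\frac{\mathbb E[(m_0/m_4)^k]}{\mathbb E[(m_0/m_2)^k]},\qquad k\ge1.\tag{3}$$
We estimate such ratios of masses to the left of a site where the walker is often seen.

First thin the observation times so that the gaps around time $t$ are of exact order $t^b$. From each successive triple of the remaining times, keep two of equal parity. This gives times $s_1<s_1'<s_2<s_2'<\cdots$ such that $s_i'-s_i$ is even and
$$s_i'-s_i\asymp s_{i+1}-s_i\asymp s_i^b,\qquad s_i\asymp i^{1/(1-b)}.\tag{4}$$
We call $(s_i,s_i')$ the $i$-th *trial*. It is a *return at $x$* if $S_{s_i}=S_{s_i'}=x$.

Fix a large integer $N$, discard the trials of index less than $N$, and set
$$M=\big\lceil Ne^{(\log N)^{1/3}}\big\rceil,\qquad J=\big\lceil\sqrt{\log N}\big\rceil .$$
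The *window* of a site $x$ consists of $M$ consecutive trials, beginning with the first trial that starts at $x$, if there is one. Let $V_j(x)$ be the number of trials of this window that go from $x$ to $x-2j$. We say that $x$ is *accepted* if $V_0(x)\ge N$. Let $\sigma_N$ be the first time at which the window of an accepted site ends, and let $X_N$ be this site. Writing $V_j=V_j(X_N)$, we imitate (3) and put
$$\widehat\phi_N(k)=\left(\frac{\sum_{j=1}^J(V_{j+2}/V_j)^k}{\sum_{j=1}^J(V_{j+1}/V_j)^k}\right)^{1/2}.$$
Ratios with a zero denominator are set to $1$.

Fix an enumeration of the finitely supported laws $\nu'$ on $(0,1)$ with rational atoms and weights. Let $\widehat\nu^N$ be the first one that minimizes, up to $1/N$,
$$\sum_{k\ge1}2^{-k}\Big(1\wedge\big|\mathbb E^{\nu'}[\rho_0^k]-\widehat\phi_N(k)\big|\Big).$$
Finally, let $\widehat\nu_k=\widehat\nu^N$, where $N$ is the largest power of $2$ with $\sigma_N\le t_k$. If there is no such $N$, the choice is arbitrary.

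Two lemmas control this procedure. Let $\Omega_x$ be the event that $x$ is accepted and that
$$\Big|\frac{V_j(x)}{V_0(x)}\,\frac{m_x}{m_{x-2j}}-1\Big|>\frac1J\quad\text{for some }1\le j\le J+2 .$$

**Lemma 4.** *Assume* (H), *and let $N$ be large. Let $\tau\le T_x$ be a stopping time of the walk. Under $\mathbb P_\omega$, conditionally on the path up to $\tau<\infty$:*

*(a) the probability of $\Omega_x$ is at most $\exp(-N^{1/4})$;*

*(b) in the transient case, the probability that $x$ is accepted is at most $\big(1+c(\tau\vee s_N)^b/G_x\big)^{-N}$.*

Given $\tau$, the bound in (b) does not involve the environment to the left of $x$. This is why the selection hardly biases that environment.

**Lemma 5.** *Assume* (H), *and let $N$ be large. In the transient case,*
$$\sum_{x\ge0}\mathbb E\Big[\big(N(T_x\vee s_N)^b\big)^{-\kappa}\mathbf 1_{\{\sigma_N>T_x\}}\Big]\le C(M/N)^C.\tag{5}$$
*In the recurrent case, with $n=\lceil\exp((\log N)^{1/4})\rceil$,*
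$$\mathbb P(\sigma_N=\infty\text{ or }|X_N|>n)\le Cn^{-1/2}\log N.\tag{6}$$

These lemmas are proved in Sections 5.1 and 5.2, and Theorem 1 is deduced in Section 5.3.

## 4 Construction of indistinguishable distributions

In this section $\kappa>1$. A superscript $\pm$ refers to the distribution $\nu^\pm$. Let $\widetilde{\mathbb P}_x$ be the annealed law of the walk started and reflected at $x$, that is, with $\omega_x$ replaced by $1$. The likelihood of the snapshots will be rebuilt from
$$w_d(s)=\widetilde{\mathbb P}_0(T_d=s)$$
and
$$W_{\ell,\ell'}(s,s')=\widetilde{\mathbb P}_0\big(S_s=\ell,\text{ and the first visit to }\ell+\ell'\text{ after time }s\text{ is at time }s+s'\big).$$
All such probabilities are extended by $0$ to negative times.

For $f\in\ell^1(\mathbb Z)$ write $\widehat f(z)=\sum_sf(s)z^s$ with $z=e^{i\theta}$, and similarly on $\mathbb Z^2$. Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For large $R$, define the kernel $\chi_R$ on $\mathbb Z$ by
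$$\widehat\chi_R(e^{i\theta})=\sum_{j\in\mathbb Z}\chi(R(\theta-j\pi)).$$
Convolution with $\chi_R$ blurs time at scale $R$ and preserves parity. From now on, $\ell$ and $\ell'$ are integers in $[\log^2R,\log^3R]$.

**Lemma 6.** *Under the assumptions of Theorem 2, there is a non-zero polynomial $h$ with $\sup_{[0,1]}|h|\le\varepsilon$, satisfying item 1, such that for every $\beta<\kappa$ and all large $R$,*
$$\|\chi_R*(w_\ell^+-w_\ell^-)\|_1\le CR^{-2\beta},\tag{7}$$
$$\|(\chi_R\otimes\chi_R)*(W^+_{\ell,\ell'}-W^-_{\ell,\ell'})\|_1\le CR^{2-2\beta}.\tag{8}$$

During a gap of length $\Delta$, the randomness of the walk blurs time at a scale $R\approx\sqrt\Delta$. Changing $\nu^+$ into $\nu^-$ then costs about $\Delta^{-\kappa}$ per site by (7), and about $\Delta^{1-\kappa}$ per snapshot by (8). For $\Delta\asymp t^b$, both costs are summable exactly when $b\kappa>1$.

To make this rigorous, we cut the walk between two snapshots into independent pieces. For $d\ge\ell$, define the signed kernel $g_d$ by
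$$\widehat g_d=\widehat\chi_{2R}\,\widehat w_d\,/\,\widehat w_\ell^{\,2}.$$
Section 5.4 shows that it is well defined.

Consider the walk under $\mathbb P$ or under some $\widetilde{\mathbb P}_x$, and write $\mathbf P$ for its law. Fix a time $t\ge0$, a site $y$ not to the left of the starting point, and $d\ge\ell$. Let $E$ range over a family of disjoint events that depend on $S_0,\dots,S_t$ and are contained in $\{S_t=y\}$. Let $E'$ range over a countable family of disjoint measurable sets of paths starting at $y+d$. Define
$$\begin{aligned}
L(s)&=\mathbf P\big(E,\ (S_{t+s+i})_{i\ge0}\in E'\big),\\
\mathsf p(s)&=\mathbf P\big(E,\text{ the first visit to }y+\ell\text{ after time }t\text{ is at time }t+s\big),\\
\mathsf f(s)&=\widetilde{\mathbb P}_{y+d-\ell}\big((S_{s+i})_{i\ge0}\in E'\big).
\end{aligned}$$

**Lemma 7.** *Assume* (H) *with $\kappa>1$. For large $R$, uniformly in the choices above,*
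$$\sup_s\sum_{E,E'}\big|L(s)-(\mathsf p*g_d*\mathsf f)(s)\big|\le C\big(e^{-c\ell}+e^{-cd/R^2}\big).\tag{9}$$
*Moreover, for all $i\ge\ell$,*
$$\|w_{i+1}*w_\ell-w_i*w_{\ell+1}\|_1\le Ce^{-c\ell}.\tag{10}$$

These lemmas are proved in Sections 5.5 and 5.6, and Theorem 2 is deduced in Section 5.7.

## 5 Proofs

### 5.1 Proof of Lemma 4

(a) Let $\delta\ge2$ be even and put $f(y)=P_\omega^\delta(y,x)$. By the spectral theorem in $\ell^2(m)$,
$$\sum_ym_yP^2_\omega(y,y+2)\big(f(y+2)-f(y)\big)^2=\langle f,(I-P^2_\omega)f\rangle\le m_x\sup_{|\lambda|\le1}(1-\lambda^2)\lambda^{2\delta}\le\frac{m_x}\delta .$$
Put $\theta_j=m_{x-2j}/m_x$, which lies in $[C^{-j},C^j]$ by ellipticity. Reversibility gives $P_\omega^\delta(x,x-2j)=\theta_jf(x-2j)$. Hence
$$|P^\delta_\omega(x,x-2j)-\theta_jP^\delta_\omega(x,x)|\le C^j\delta^{-1/2}.$$

Every trial in use has length at least $cN^b$. So, for $j\le J+2$, the variable $V_j(x)-\theta_jV_0(x)$ is a sum of $M$ terms bounded by $C^J$, whose successive conditional means are bounded by $C^JN^{-b/2}$. By Azuma's inequality,
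$$|V_j(x)-\theta_jV_0(x)|\le C^J\big(MN^{-b/2}+M^{2/3}\big)$$
outside an event of conditional probability at most $2\exp(-cM^{1/3})$. Both $C^J$ and $M/N$ are $N^{o(1)}$, and $V_0(x)\ge N$ if $x$ is accepted. A union bound over $j$ proves (a).

(b) Consider the trials in use that start at or after $\tau$. Their lengths $\delta_i$ are at least $\delta:=c(\tau\vee s_N)^b$. A walk started at $x$ makes its last visit to $x$ before time $\delta_i$ with probability
$$\frac1{G_x}\sum_{s<\delta_i}P^s_\omega(x,x)\ge\frac\delta{2G_x}P_\omega^{\delta_i}(x,x).$$
Let $E_i$ be the event that trial $i$ starts at $x$ and that none of the earlier trials considered is a return at $x$. As $i$ varies, the events
$$E_i\cap\{S_{s_i'}=x\},\qquad E_i\cap\{\text{the last visit to }x\text{ is in }[s_i,s_i')\}$$
are pairwise disjoint. Therefore some return at $x$ occurs with conditional probability at most $(1+\delta/(2G_x))^{-1}$. The same argument applies after each return, and $N$ iterations give (b). ∎

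### 5.2 Proof of Lemma 5

#### Transient case

By (4), the first $2M$ trials in use that start at or after time $t$ are over by time $t+u(t)$, where
$$u(t)=C(M/N)^{1/(1-b)}N(t\vee s_N)^b.$$
Put $Y_x=u(T_x)^{-\kappa}\mathbf 1_{\{\sigma_N>T_x\}}$. It suffices to show that $\sum_{x\ge0}\mathbb E Y_x\le C$.

Let $\mathcal F_x$ be generated by $(\omega_y)_{y\le x}$ and the path up to $T_x$. The variables $(\omega_y)_{y>x}$ are independent of $\mathcal F_x$. Since $A_{x+1}=1+\rho_{x+1}+\rho_{x+1}A_x$, for $0<\theta<1\wedge\kappa$ we have
$$\mathbb E[A_{x+1}^\theta\mid\mathcal F_x]\le\phi(\theta)A_x^\theta+C.$$
By Foster's criterion, for a large constant $K$, the first visit of $(A_x)_{x\ge0}$ to $[0,K]$ has finite mean, and the gaps between visits have bounded conditional means. The sequence $(Y_x)$ is adapted, bounded and non-increasing. Hence
$$\sum_{x\ge0}\mathbb EY_x\le C+C\sum_{x\ge0}\mathbb E\big[Y_x\mathbf 1_{\{A_x\le K\}}\big].\tag{11}$$

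Condition on $\mathcal F_x$ and suppose that $A_x\le K$. With constants $K_1,K_2$ to be chosen, let $x'$ be the first site after $x$ with $r_{x'}/r_x\ge K_2u(T_x)$. Define the trap event
$$\mathcal T_x=\Big\{x'<\infty,\ r_x\sum_{x<y\le x'}m_y\le K_1\Big\}.$$
Tilt the law of each $\rho_y$, $y>x$, by the density $\rho^\kappa$. Under the tilted law $\log r_y$ has positive drift, so $x'$ and $r_x\sum_{y>x}m_y$ are almost surely finite. Choose $K_1$ so that the latter is at most $K_1$ with tilted probability at least $1/2$. The ratio $r_{x'}/r_x$ exceeds its threshold by a bounded factor, so undoing the tilt gives
$$\mathbb P(\mathcal T_x\mid\mathcal F_x)\ge c\,(K_2u(T_x))^{-\kappa}.$$

On $\mathcal T_x$, run the walk after $T_x$ with reflection at $x'$. Its total mass is at most $(K+K_1)/r_x$, while $m_x,m_{x+1}\ge1/r_x$. So its return probabilities at $x$ and $x+1$ at even times are at least $1/(K+K_1)$. Among the next $M$ trials, at least half start at a time having the parity of one fixed $y\in\{x,x+1\}$. Each of these is a return at $y$ with probability at least $c_1$, where $c_1>0$ does not depend on $K_2$. With probability at least $c_1/4$ there are therefore at least $c_1M/4\ge N$ such returns. They all lie in the window of $y$, because $y$ was not visited before $T_x$.

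By (1), the true walk reaches $x'$ within time $u(T_x)$ with probability at most $C/K_2$. Choose $K_2$ so that this is at most $c_1/8$. Then the event
$$\mathcal E_x=\{A_x\le K\}\cap\mathcal T_x\cap\{T_x<\sigma_N<T_{x'}\}$$
satisfies $\mathbb P(\mathcal E_x)\ge c\,\mathbb E[Y_x\mathbf 1_{\{A_x\le K\}}]$.

Finally, suppose that $\mathcal E_x$ and $\mathcal E_y$ both hold, with $x<y$. Then $y<x'$, and $A_y\le K$ gives $m_y\ge1/r_y\ge m_x/K\ge1/(Kr_x)$. On $\mathcal T_x$ there are at most $KK_1$ such sites $y$. Thus $\sum_x\mathbb P(\mathcal E_x)\le1+KK_1$, and (11) gives (5).

#### Recurrent case

We have $s_{N+2M}\le N^C$. A non-degenerate centred random walk with bounded steps stays below $v\ge1$ for $n$ steps with probability at most $Cv/\sqrt n$ (see [Ko]). Apply this to $\log r_x$ on both sides of $0$, with $v$ a large multiple of $\log N$, and use (1). It follows that the walk leaves $[-n,n]$ before time $s_{N+2M}$ with probability at most $Cn^{-1/2}\log N$.

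Split the first $M$ trials in use into groups of $2n+2$. In each group, either some trial starts outside $[-n,n]$, or two trials $i<j$ start at the same site. Given the path up to $s_i$, the event $\{S_{s_j}=S_{s_i}\}$ is no more likely than $\{S_{s_i'}=S_{s_i}\}$, because even return probabilities are non-increasing. So, given the past, each group contains a return or a start outside $[-n,n]$ with probability at least $c/n^2$.

Outside an event of probability $\exp(-cM/n^3)$, at least $cM/n^3$ groups have this property. If the walk has stayed in $[-n,n]$, some site then has at least $cM/n^4\ge N$ returns among these trials. All of them lie in its window, so $\sigma_N\le s_{N+2M}$ and $|X_N|\le n$. This proves (6). ∎

### 5.3 Conclusion of the proof of Theorem 1

Fix $k\ge1$ and $\epsilon>0$. Let $B_x$ be the event that one of the averages
$$\frac1J\sum_{j=1}^J\Big(\frac{m_{x-2j-2}}{m_{x-2j}}\Big)^k,\qquad\frac1J\sum_{j=1}^J\Big(\frac{m_{x-2j-4}}{m_{x-2j}}\Big)^k$$
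differs from its mean by more than $\epsilon$. This event depends only on $\omega_{x^-},\dots,\omega_{x-2}$, where $x^-=x-2J-4$. The summands are bounded and $2$-dependent, so $\mathbb P(B_x)\le Ce^{-cJ}$ by Hoeffding's inequality.

Say that $N$ *fails* if $\sigma_N=\infty$, or if $B_x\cup\Omega_x$ holds at $x=X_N$. We show that the failure probabilities are summable along the powers of $2$.

#### Recurrent case

By (6), Lemma 4(a) and a union bound over $[-n,n]$, the failure probability is at most $Cn^{-1/2}\log N+Cne^{-cJ}$. This is summable along the powers of $2$.

#### Transient case

Put $\theta=b\kappa$, so that $\theta\le1$ and $\theta<\kappa$. The crossing times $T_{y+1}-T_y$ are stationary and $\mathbb ET_1^\theta\le\mathbb EA_0^\theta<\infty$. By the ergodic theorem,
$$T_x^\theta\le\sum_{0\le y<x}(T_{y+1}-T_y)^\theta=O(x)\quad\text{almost surely.}$$
Hence $\sum_x(T_x\vee s_N)^{-b\kappa}=\infty$ almost surely, and (5) forces $\sigma_N<\infty$ almost surely.

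Let $x^-\ge0$. On $\{X_N=x\}$, the site $x$ is accepted and $\sigma_N>T_{x^-}$. Apply Lemma 4 with $\tau=T_{x^-}$, and bound the minimum of its two estimates by their geometric mean. We get
$$\mathbb P(X_N=x,\ B_x\cup\Omega_x)\le\mathbb E\Big[\mathbf 1_{\{\sigma_N>T_{x^-}\}}\big(\mathbf 1_{B_x}+e^{-N^{1/4}/2}\big)\Big(1+\frac{c(T_{x^-}\vee s_N)^b}{G_x}\Big)^{-N/2}\Big].$$
The path up to $T_{x^-}$, the event $B_x$ and the variable $G_x$ involve disjoint sets of sites, so they are independent. For a fixed integer $i>\kappa$, large $N$ and any $v>0$, the bound (2) gives
$$\mathbb E\big[(1+v/G_x)^{-N/2}\big]\le\mathbb E\Big[1\wedge\Big(\frac{CG_x}{Nv}\Big)^i\Big]\le C(Nv)^{-\kappa}.$$
By (5), the sites with $x^-\ge0$ contribute at most $C(M/N)^Ce^{-cJ}$ to the failure probability. The sites with $-J\le x<2J+4$ contribute at most $CJe^{-cJ}$, and those with $x<-J$ at most $Ce^{-cJ}$ by (2). The total is at most $C\exp(-c\sqrt{\log N})$, which is summable along the powers of $2$.

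In both cases, the Borel–Cantelli lemma and (3) give $\widehat\phi_N(k)\to\phi(k)$ almost surely along the powers of $2$, for every $k$. So the moments of $\rho_0$ under $\widehat\nu^N$ converge to its moments under $\nu$. Since $\rho_0$ is bounded under $\nu$, the method of moments completes the proof. ∎

### 5.4 A Banach algebra

Let $\mathcal A$ be the algebra of restrictions of absolutely convergent Fourier series in $(z,z')=(e^{i\theta},e^{i\theta'})$ to the square $|\theta|,|\theta'|\le1/R$. Its norm $\|\cdot\|$ is the infimum of the $\ell^1$ norms of the coefficients over all extensions.

Let $\chi^0_R$ be the kernel whose transform is $\chi(R\theta)$ on $[-\pi,\pi]$. Then $\chi_R(s)=(1+(-1)^s)\chi_R^0(s)$ and $|\chi^0_R(s)|\le C_jR^{-1}(1+|s|/R)^{-j}$ for every $j$. For $f\in\ell^1(\mathbb Z^2)$,
$$\|(\chi_R^0\otimes\chi_R^0)*f\|_1\le C\|\widehat f\|.\tag{12}$$
If $f$ is carried by one coset of $(2\mathbb Z)^2$, replacing $\chi^0_R$ by $\chi_R$ multiplies the left side by at most $4$. Similar statements hold in one variable.

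The discrete gradient of $\chi^0_{R/2}$ has $\ell^1$ norm $O(1/R)$. So $\|1-z^{\pm1}\|\le\eta:=C/R$, and every probability $f$ on $\mathbb Z_+$ satisfies
$$\|1-\widehat f\|\le\eta\sum_ssf(s).\tag{13}$$
When $\kappa>1$, the mean of $w_\ell$ is $O(\ell)$. So $\widehat w_\ell$ is invertible in $\mathcal A$, with inverse of norm at most $2$. Parity gives the same conclusion around $\theta=\pi$. We obtain the following fact.

**(I)** Dividing $\widehat\chi_{2R}$ by boundedly many factors $\widehat w^{\pm}_\ell$ yields the transform of a kernel with bounded $\ell^1$ norm.

For fixed $s$ the events $\{T_d=s\}$ are disjoint, so $\sum_dw_d(s)\le1$. Therefore
$$\|g_d\|_1\le C,\qquad\sup_s\sum_{d\ge\ell}|g_d(s)|\le C,\qquad\chi_R*g_d=g_d.\tag{14}$$

Finally, put $\mu=z^{-1}-1$ and $\mu'=z'^{-1}-1$. For $D\ge1$, the function $(1+\mu D)^{-1}$ is the generating function of a geometric law. For $D\le1$ we can use the Neumann series. In both cases,
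$$\|(1+\mu D)^{-1}\|\le1+2\eta,\qquad\|\mu(1+\mu D)^{-1}\|\le\min(2\eta,3/D).\tag{15}$$

### 5.5 Proof of Lemma 6

Put $p=\lceil\kappa\rceil-1\ge1$ and $\bar\kappa=3\kappa+3$. We may assume that $p<\beta<\kappa$.

#### 5.5.1 The perturbations

Let $\phi_h(\zeta)=\mathbb E^\nu[\rho_0^\zeta(1+h(\omega_0))]$. Let $\mathcal H$ be the set of real polynomials $h$ such that $\sup_{[0,1]}|h|\le\varepsilon\wedge\frac12$ and
$$|\phi_h(\zeta)-\phi(\zeta)|\le\tfrac12|1-\phi(\zeta)|\qquad\text{for }0\le\Re\zeta\le\bar\kappa.\tag{16}$$
We give $\mathcal H$ the uniform norm. Taking $\zeta=0$ and $\zeta=\kappa$ shows that $(1+h)\nu$ is a probability measure satisfying (H) with exponent $\kappa$. For each $\theta\in(0,\kappa)$, we also get $\sup_{\mathcal H}\phi_h(\theta)<1$.

Since $\nu$ has a density, $\phi$ tends to $0$ at infinity in the strip, by the Riemann–Lebesgue lemma. So $1-\phi$ has finitely many zeros there. The polynomials $h$ for which $\phi_h-\phi$ vanishes at these zeros, with multiplicity, form a subspace of finite codimension. For each of them, $(\phi_h-\phi)/(1-\phi)$ is bounded in the strip. Hence $\mathcal H$ contains centred spheres of arbitrarily large finite dimension.

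In the next three subsections, the environment has distribution $(1+h)\nu$ with $h\in\mathcal H$, and the constants do not depend on $h$.

#### 5.5.2 Strings

A *string* is a sequence $\mathbf s$ of $2n$ non-negative numbers. Entries of odd index are called masses, and entries of even index resistances. Define
$$P_{\mathbf s}(\mu)=\sum_{k\ge0}\mu^k\sum\mathbf s_{i_1}\mathbf s_{i_2}\cdots\mathbf s_{i_{2k}},$$
where $i_1<\dots<i_{2k}$ are alternately odd and even, with $i_1$ odd. Let $e(\mathbf s)$ be the coefficient of $\mu$.

By the Cauchy–Binet formula, $P_{\mathbf s}(\mu)=\det(I+\mu\mathsf K\mathsf K^\top)$, where $\mathsf K_{ij}=\sqrt{\mathbf s_{2i-1}\mathbf s_{2j}}\,\mathbf 1_{\{i\le j\}}$. Thus
$$P_{\mathbf s}(\mu)=\prod_{k=1}^n(1+\mu D_k),\qquad D_1\ge\dots\ge D_n\ge0,\qquad\sum_kD_k=e(\mathbf s).$$
By the min–max principle, applied to $\mathsf K\mathsf K^\top$ and to $\mathsf K^\top\mathsf K$, each $D_k$ is non-decreasing in each entry of $\mathbf s$. For $D'\le D$, the ratio $(1+\mu D')/(1+\mu D)$ is a convex combination of $1$ and $(1+\mu D)^{-1}$. Its inverse is $1+(D-D')\mu/(1+\mu D')$. So, if $\mathbf s'\le\mathbf s$ entrywise and $n\eta\le\frac12$, then (15) gives
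$$\Big\|\frac{P_{\mathbf s'}(\mu)}{P_{\mathbf s}(\mu)}\Big\|\le3,\qquad\Big\|\frac{P_{\mathbf s}(\mu)}{P_{\mathbf s'}(\mu)}\Big\|\le\exp\big(2\eta(e(\mathbf s)-e(\mathbf s'))\big).\tag{17}$$

Now take $\mathbf s=(m_0,r_0,\dots,m_{n-1},r_{n-1})$, with $m_0=1$ because of the reflection at $0$. Let $\mathbf s_{[x,y)}$ be obtained by setting to zero the entries attached to sites outside $[x,y)$. Define $\psi$ and $\varphi$ by
$$\psi_y=1+\mu\sum_{0\le i\le j<y}m_ir_j\psi_i,\qquad\varphi_y=\sum_{y\le j<n}r_j\Big(1+\mu\sum_{j<i<n}m_i\varphi_i\Big).$$
Both solve $(P_\omega-I)f=\mu f$ on $\{1,\dots,n-1\}$. The first also solves it at the reflecting site, the second vanishes at $n$, and their Wronskian is $\psi_n$. For the walk reflected at $0$, it follows that the time to go from $y$ to $n$ has generating function $\psi_y/\psi_n$, and that
$$(1-z)\sum_sz^s\,\mathbb P_\omega(S_s=y,\ s<T_n)=\frac{\mu m_y\varphi_y}{\psi_n}.$$
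Iterating the definitions gives $\psi_y=P_{\mathbf s_{[0,y)}}$ and $\mu m_y\varphi_y=P_{\mathbf s_{[y,n)}}-P_{\mathbf s_{[y+1,n)}}$.

Let $F^0,F^1,F^2$ be the values of
$$F=\frac{P_{\mathbf s^1}(\mu)}{P_{\mathbf s}(\mu)}\,\frac{P_{\mathbf s^2}(\mu')}{P_{\mathbf s}(\mu')}$$
for $(\mathbf s^1,\mathbf s^2)$ equal to $(0,\mathbf s)$, $(\mathbf s_{[y,n)},\mathbf s_{[0,y)})$ and $(\mathbf s_{[y+1,n)},\mathbf s_{[0,y)})$ respectively. With $W^\circ(s,s')=\widetilde{\mathbb P}_0(S_s=y,\,T_n=s+s')$ for $s,s'\ge0$, we have shown that
$$\widehat w_n=\mathbb EF^0,\qquad(1-z)\widehat{W^\circ}=\mathbb E[F^1-F^2].\tag{18}$$
Below, $F$ denotes any one of $F^0,F^1,F^2$.

#### 5.5.3 Reduction to one trap

Let $0\le i,j\le2n$. In the three strings $\mathbf s,\mathbf s^1,\mathbf s^2$, multiply the masses of index $>i$ by $u$ and the resistances of index $\le j$ by $v$. Take the Taylor polynomial of the resulting $F$ at $(u,v)=(0,0)$, of degree $p$ in each variable, and evaluate it at $(1,1)$. Call the result $\Phi_{i,j}$, and put $\Phi_i=\Phi_{i,i}$.

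**Lemma 8.** *If $n\eta\le\frac12$, then*
$$\mathbb E\Big\|F-\sum_{i=1}^{2n-1}(-1)^{i+1}\Phi_i\Big\|\le Cn^CR^{-2\beta}.$$

*Proof.* Put $\square_{i,j}=\Phi_{i,j-1}-\Phi_{i-1,j-1}-\Phi_{i,j}+\Phi_{i-1,j}$. We have $\Phi_{2n,0}=F$. Also, $\Phi_{i,j}=\Phi_{i-1,j}$ for even $i$, and $\Phi_{i,j}=\Phi_{i,j-1}$ for odd $j$. Telescoping first in $j$ and then in $i$ gives
$$\sum_{1\le j\le i\le2n}\square_{i,j}=F-\sum_{i=1}^{2n-1}(-1)^{i+1}\Phi_i .$$
Only the terms with $i$ odd, $j$ even and $j<i$ can be non-zero. Fix such a pair.

Let $f(u_0,u,v_0,v)$ be the value of $F$ when entry $i$ is multiplied by $u_0$, the later masses by $u$, entry $j$ by $v_0$, and the earlier resistances by $v$. Then $\square_{i,j}=(\nabla\otimes\nabla)f$, where $\nabla$ acts on a function of $(u_0,u)$ by
$$\nabla f=\sum_{k\le p}\frac1{k!}\Big(\partial_u^kf(1,0)-\sum_{l\le p-k}\frac1{l!}\partial_{u_0}^l\partial_u^kf(0,0)\Big).$$
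This is a combination of derivatives of order at most $p$. By Taylor's formula, it is also a combination of integrals over $u_0\in[0,1]$ of derivatives of order exactly $p+1$.

Let $e_{\rm r}$ and $e_{\rm l}$ be the values of $e$ for the parts of $\mathbf s$ with indices $\ge i$ and $\le j$ respectively. Start from any point of $[0,1]^4$. Increase $u_0,u$ by at most $1/(\eta e_{\rm r})$, and $v_0,v$ by at most $1/(\eta e_{\rm l})$. Since $j<i$, no term of $e(\mathbf s)$ contains two rescaled entries, so $e(\mathbf s)$ increases by at most $2/\eta$. By (17), each of $P_{\mathbf s},P_{\mathbf s^1},P_{\mathbf s^2}$ at the new point, divided by $P_{\mathbf s}$ at the starting point, has norm at most $C$.

These ratios are polynomials of degree at most $n$ in each increment. Apply Markov's inequality for derivatives of polynomials, and then the quotient rule. We find that on $[0,1]^4$ a derivative of $f$ of order $k\le p+1$ in $(u_0,u)$ and order $l\le p+1$ in $(v_0,v)$ has norm at most $Cn^C(\eta e_{\rm r})^k(\eta e_{\rm l})^l$.

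For each factor $\nabla$, use the better of its two forms. Since $\min(x^{p+1},1+x^p)\le2x^\beta$, we get
$$\|\square_{i,j}\|\le Cn^C(\eta e_{\rm r})^\beta(\eta e_{\rm l})^\beta .$$
Now $m_xr_{x'}=(1+\rho_x)\rho_{x+1}\cdots\rho_{x'}$ for $x\le x'$, with $\rho_0=0$ at the reflecting site. So $e_{\rm r}$ and $e_{\rm l}$ depend on disjoint sets of sites and are independent. Their $L^\beta$ norms are $O(n)$ by Minkowski's inequality, as $\phi_h(\beta)<1$. Summing over $i$ and $j$ proves the lemma. ∎

We now describe $\Phi_i$. Cut a string after index $i\in\{2x+1,2x+2\}$. With the factors $u$ and $v$ inserted, its polynomial is
$$P^{\rm l}(\mu v)P^{\rm r}(\mu u)+\mu\,A^{\rm l}(\mu v)A^{\rm r}(\mu u).$$
Here $P^{\rm l}$ and $P^{\rm r}$ are the polynomials of the left and right parts. The polynomial $A^{\rm l}$ collects the alternating products on the left that begin and end with a mass, multiplied by $r_x$. The polynomial $A^{\rm r}$ collects those on the right that begin and end with a resistance, divided by $r_x$. The left polynomials depend on $\rho_1,\dots,\rho_x$, and the right ones on $\rho_{x+1},\dots,\rho_{n-1}$.

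For the full string $\mathbf s$, put $a_{\rm l}=A^{\rm l}(0)$, $a_{\rm r}=A^{\rm r}(0)$ and $D=a_{\rm l}a_{\rm r}$.

Consider formal monomials $Q$ in the coefficients of the left polynomials of the three strings, omitting the constant coefficients of the $P^{\rm l}$, which equal $1$. A coefficient of order $k$ has *weight* $k$. It has *charge* $1$ if it belongs to an $A^{\rm l}$, and charge $0$ otherwise. The weight $j$ and charge $q$ of a monomial are obtained by addition. The same definitions apply on the right.

With $\lambda=(1+\mu D)^{-1}$, the polynomial of a string divided by $1+\mu D$ is
$$\lambda P^{\rm l}P^{\rm r}+(1-\lambda)A^{\rm l}A^{\rm r}/D.$$
For the full string this equals $1$ at $u=v=0$. Expanding the quotients, we see that $\Phi_i$ is a finite sum of terms
$$Q^{\rm l}\,Q^{\rm r}\,D^{-q}\,\Psi(D).\tag{19}$$
The monomials $Q^{\rm l},Q^{\rm r}$ have the same charge $q$ and weights at most $p$, and $\Psi(D)$ is a polynomial in $\mu,\mu',(1+\mu D)^{-1},(1+\mu'D)^{-1}$. The list of terms does not depend on $i,y,n,R$ or $h$. By (15), for every $k\ge0$,
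$$\|\Psi^{(k)}(D)\|\le C_k(R+D)^{-k}.\tag{20}$$

#### 5.5.4 Mellin transforms

Fix one term (19) and one parity of $i$. Summing over the cuts of this parity, define
$$U_{y,n}(\zeta)=\sum_i\mathbb E\big[Q^{\rm l}Q^{\rm r}D^{\zeta-q}\big]=\sum_i\mathbb E\big[Q^{\rm l}a_{\rm l}^{\zeta-q}\big]\,\mathbb E\big[Q^{\rm r}a_{\rm r}^{\zeta-q}\big].$$
Put $\delta=(\kappa-p)/2$ and $\beta_0=p+\delta$.

Consider a family of functions $U_h(\zeta)$, $h\in\mathcal H$, that are holomorphic on a left half-plane and continuous in $h$ there. We say that the family *continues up to $\gamma$* if there is a non-zero polynomial $\Xi$, independent of $h$, such that $\Xi U_h$ extends holomorphically to $\Re\zeta<\gamma$, with polynomial growth in closed vertical strips, uniformly in $h$.

**Lemma 9.** *There are finitely many families $U_h^{k,l}$, independent of $y$ and $n$, which are holomorphic on $\Re\zeta<\delta$ and continue up to $2\kappa+3$, such that for $0\le\Re\zeta\le\delta/2$ and $y,n-y\ge10$,*
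$$\Big|U_{y,n}(\zeta)-\sum_{k,l}y^k(n-y)^lU_h^{k,l}(\zeta)\Big|\le C(1+|\zeta|)^2n^Ce^{-c\min(y,n-y)}.$$

*Proof.* **Step 1: transfer operators.** The two sides are treated alike, so we drop the marks l and r. Moving the cut by one site adds one mass and one resistance to the side considered, and uses one new variable $\rho$. For each string, this acts by a composition of the three maps
$$A\mapsto\rho A,\qquad A\mapsto A+\alpha P,\qquad P\mapsto P+\alpha'\mu A,$$
in some order, with $\alpha,\alpha'\in\{0,1,1+\rho\}$. In particular $a\mapsto\rho a+\vartheta(\rho)$, where $\vartheta(\rho)$ is $1+\rho$, $1$ or $\rho$. So $a$ stays above a constant $a_0>0$.

A monomial $Q$ is transformed into $\sum_{Q'}\mathsf N_{Q,Q'}(\rho)Q'$, with bounded coefficients and $\mathsf N_{Q,Q}=\rho^q$. The other monomials $Q'$ that occur satisfy
$$j'\le j,\qquad j'+q'\le j+q,\qquad2j'+q'<2j+q.$$
Let $\mathcal Q$ be the set of monomials with $j\le p$ and with $j+q$ below a fixed bound, large enough to include those of (19). This set is finite and stable.

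Let $\mathfrak B$ be the Banach space of families $f=(f_Q)_{Q\in\mathcal Q}$ of $C^1$ functions on $[a_0,\infty)$ with finite norm
$$\max_Q\ \sup_a\ a^{j+q-\beta_0}\big(|f_Q(a)|+a|f_Q'(a)|\big).$$
A side defines the functional $\Lambda f=\mathbb E\sum_QQf_Q(a)$. One step changes $\Lambda$ into $\Lambda\mathcal L$, where
$$(\mathcal Lf)_{Q'}(a)=\sum_Q\mathbb E\big[\mathsf N_{Q,Q'}(\rho)f_Q(\rho a+\vartheta(\rho))\big].$$
Only finitely many operators $\mathcal L$ occur. Each is bounded on $\mathfrak B$, norm-continuous in $h$, and triangular when $\mathcal Q$ is ordered by $2j+q$.

**Step 2: the resolvent.** The $k$-th power of the diagonal block at $Q$ sends $f$ to $\mathbb E[\Pi^qf(a^{(k)})]$. Here $\Pi$ is the product of the $k$ new variables $\rho$, and $a^{(k)}\ge\Pi a$ is the $k$-th iterate of $a$. In $L^{\beta_0}$, the norm of $\Pi$ is at most $e^{-ck}$ and the norm of $a^{(k)}$ is at most $Ca$. Put $\theta=\beta_0-j\in[\delta,\beta_0]$. For any integer $q'\ge1$, Hölder's inequality gives
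$$\mathbb E\big[(\Pi a/a^{(k)})^{q'}(a^{(k)})^\theta\big]\le\mathbb E\big[(\Pi a)^\delta(a^{(k)})^{\theta-\delta}\big]\le Ce^{-ck}a^\theta .$$

If $q\ge1$, use this with $q'=q$ for the function and $q'=q+1$ for its derivative. The powers of the block then decay exponentially. If $q=0$, the bound for the derivative still holds, and integrating it shows that the powers decay exponentially modulo constants. As constants are fixed, the powers converge exponentially fast to a projection.

By triangularity, $\mathcal R(\xi)=(I-\xi\mathcal L)^{-1}$ is meromorphic on a disc $|\xi|<e^c$. Its only pole is $\xi=1$, of order at most $|\mathcal Q|$. The bounds are uniform in $h$, and the Laurent coefficients at $1$ are continuous in $h$. By Cauchy's formula,
$$\mathcal L^k=-\operatorname{Res}_{\xi=1}\big(\xi^{-k-1}\mathcal R(\xi)\big)+O(e^{-ck}).\tag{21}$$
The residue is a polynomial in $k$ whose coefficients are combinations of Laurent coefficients.

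**Step 3: continuation.** For $\Re\zeta<\beta_0$, let $f^{Q,\zeta}\in\mathfrak B$ have the component $a^{\zeta-j-q}$ at $Q$, and no other. Its norm is $O(1+|\zeta|)$ in vertical strips. Call a family of functionals $\Lambda_h\in\mathfrak B^*$ *regular* if it is bounded and continuous in $h$, and if $\Lambda_hf^{Q,\zeta}$ continues up to $\bar\kappa$ for every $Q$. The functional of a side with a bounded number of entries is regular, since all its variables are bounded.

We claim that if $\Lambda$ is regular, then so are $\Lambda\mathcal L$ and every Laurent coefficient of $\Lambda\mathcal R(\xi)$ at $1$. Expand $(\rho a+\vartheta)^{\zeta-j-q}$ in powers of $\vartheta/(\rho a)$, to an order larger than $\bar\kappa$. This gives
$$\mathcal Lf^{Q,\zeta}=\phi_h(\zeta-j)f^{Q,\zeta}+\sum_{Q',k}c_{Q',k}(\zeta)f^{Q',\zeta-k}+\varrho(\zeta).\tag{22}$$
The sum is finite. In each of its terms, either $k\ge1$, or $k=0$ and $2j'+q'<2j+q$. The $c_{Q',k}$ are entire, and $\varrho$ is a holomorphic $\mathfrak B$-valued function on $\Re\zeta<\bar\kappa$. All of them grow polynomially in vertical strips. This proves the claim for $\Lambda\mathcal L$.

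Next put $X_Q(\xi,\zeta)=\Lambda\mathcal R(\xi)f^{Q,\zeta}$. From $\mathcal R=I+\xi\mathcal R\mathcal L$ and (22),
$$\big(1-\xi\phi_h(\zeta-j)\big)X_Q(\xi,\zeta)=\Lambda f^{Q,\zeta}+\xi\sum_{Q',k}c_{Q',k}(\zeta)X_{Q'}(\xi,\zeta-k)+\xi\Lambda\mathcal R(\xi)\varrho(\zeta).$$
The Taylor coefficients of $(1-\xi\phi_h)^{-1}$ at $\xi=1$ are $\phi_h^l/(1-\phi_h)^{l+1}$. Evaluate them at $\zeta-j$, with $p\le\Re\zeta<\bar\kappa$. By (16), they are bounded by $C_l|1-\phi(\zeta-j)|^{-l-1}$. So their poles lie in a finite set and have bounded order, independently of $h$, and they are bounded at infinity.

Now compare Laurent coefficients in the last identity. Each coefficient of $X_Q$ is expressed through finitely many coefficients of the right side. Treating the monomials in increasing order of $2j+q$ extends all coefficients by one unit to the right. Finitely many repetitions reach $\bar\kappa$, which proves the claim.

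**Step 4: summing over the cuts.** For each side, the operator $\mathcal L$ takes one value for the steps to the left of $y-2$, and one value for the steps to the right of $y+2$. Consider the cuts with $x\ge y+3$. Their contribution to $U_{y,n}$ has the form
$$\sum_{k+l=n-y-O(1)}\Big(\Lambda\,\mathcal L_1^{\,y-O(1)}\mathcal L_*\,\mathcal L_2^kf^{Q^{\rm l},\zeta+j^{\rm l}}\Big)\Big(\Lambda'\mathcal L_3^lf^{Q^{\rm r},\zeta+j^{\rm r}}\Big).$$
Here each $O(1)$ is a fixed integer, $\mathcal L_*$ is a fixed finite product of one-step operators, and $\Lambda,\Lambda'$ are regular.

Replace the power of $\mathcal L_1$ by its polynomial part (21). The sum over $k$ and $l$ is then a Taylor coefficient of a product of two resolvent expressions. Replace it by minus the corresponding residue at $\xi=1$. Both replacements cause errors of the size stated in the lemma.

What remains is a polynomial in $y$ and $n-y$. By Step 3, its coefficients are finite sums of products of two regular functionals, evaluated at $f^{Q^{\rm l},\zeta+j^{\rm l}}$ and $f^{Q^{\rm r},\zeta+j^{\rm r}}$. They are holomorphic on $\Re\zeta<\delta$ and continue up to $\bar\kappa-p>2\kappa+3$. The cuts with $x\le y-3$ are treated symmetrically. For each of the remaining cuts, apply (21) to both sides. ∎

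#### 5.5.5 Conclusion of the proof of Lemma 6

Fix a non-integer $\gamma\in(2\kappa,2\kappa+1)$. Collect the families $U_h=U_h^{k,l}$ of Lemma 9 for the three choices of $F$, all terms (19) and both parities. They are finitely many, so one polynomial $\Xi$ serves for all of them.

Consider the zeros of $\Xi(\zeta)\prod_{i=0}^{\lfloor\gamma\rfloor}(\zeta-i)$ in $\Re\zeta<2\kappa+3$. At each of them, record the derivatives of every $\Xi U_h$ of order less than the multiplicity. By Vitali's theorem, this defines a continuous map from $\mathcal H$ to a finite-dimensional space. Since $\mathcal H$ contains spheres of every dimension, the Borsuk–Ulam theorem gives a non-zero $h\in\mathcal H$ such that $h$ and $-h$ have the same image. We fix this $h$. Each difference $U_h-U_{-h}$ is then holomorphic on $\Re\zeta<2\kappa+3$, has polynomial growth, and vanishes at $0,1,\dots,\lfloor\gamma\rfloor$.

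For a term (19), Mellin inversion gives
$$\Psi(D)=\Psi(0)+\frac1{2\pi i}\int_{\Re\zeta=\delta/2}\widetilde\Psi(\zeta)D^\zeta\,d\zeta,\qquad\widetilde\Psi(\zeta)=\int_0^\infty\big(\Psi(D)-\Psi(0)\big)D^{-\zeta-1}\,dD .$$
Integrating by parts $k$ times, we obtain
$$\widetilde\Psi(\zeta)=\frac1{\zeta(\zeta-1)\cdots(\zeta-k+1)}\int_0^\infty\Psi^{(k)}(D)D^{k-\zeta-1}\,dD .$$
By (20), this continues $\widetilde\Psi$ to $\Re\zeta>0$, with at most simple poles at the integers. Away from these poles, for $\delta/2\le\Re\zeta\le\gamma$ and every $k$,
$$\|\widetilde\Psi(\zeta)\|\le C_kR^{-\Re\zeta}(1+|\zeta|)^{-k}.$$

The expectation of the term, summed over the cuts of one parity, is
$$\Psi(0)U_{y,n}(0)+\frac1{2\pi i}\int_{\Re\zeta=\delta/2}\widetilde\Psi(\zeta)U_{y,n}(\zeta)\,d\zeta .$$
Subtract the values for $h$ and $-h$, and insert Lemma 9. The main terms vanish at $\zeta=0$, and their zeros cancel the poles of $\widetilde\Psi$. So for these terms we may move the contour to $\Re\zeta=\gamma$. Together with Lemma 8, this gives
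$$\|\mathbb E^+F-\mathbb E^-F\|\le Cn^C\big(R^{-2\beta}+R^{-\gamma}+e^{-c\min(y,n-y)}\big).$$
We use this with $(y,n)=(\lfloor\ell/2\rfloor,\ell)$ for $F^0$, and with $(y,n)=(\ell,\ell+\ell')$ for $F^1$ and $F^2$. The choice of $h$ did not depend on $\beta$, so powers of $\log R$ can be absorbed by changing $\beta$. The right side is thus at most $CR^{-2\beta}$. By (12) and (18), this proves (7).

For (8), put $\Theta=(\chi_R^0\otimes\chi_R^0)*(W^{\circ+}-W^{\circ-})$. By (12) and (18), the gradient of $\Theta$ in its first variable has $\ell^1$ norm at most $CR^{-2\beta}$. Hence $\sum_{s'}|\Theta(s,s')|\le CR^{-2\beta}$ for every $s$. The times $|s|\le R^2$ therefore contribute at most $CR^{2-2\beta}$ to $\|\Theta\|_1$.

For the reflected walk, Kac's moment inequality $\mathbb E_\omega T_n^k\le k!(\mathbb E_\omega T_n)^k$ and Minkowski's inequality give $\widetilde{\mathbb E}_0T_n^\beta\le Cn^\beta$. Thus
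$$\sum_{s>R^2/2}\ \sum_{s'}W^\circ(s,s')\le\widetilde{\mathbb E}_0\big[T_n\mathbf 1_{\{T_n>R^2/2\}}\big]\le Cn^\beta R^{2-2\beta}.$$
With the rapid decay of $\chi_R^0$, this bounds the contribution of $|s|>R^2$.

Finally, $\|W_{\ell,\ell'}-W^\circ\|_1$ is the mean number of visits to $\ell$ after $T_n$. It equals $\mathbb E[m_\ell\sum_{x\ge n}r_x]\le Ce^{-c\ell'}$. Changing $\beta$ once more proves (8). ∎

### 5.6 Proof of Lemma 7

**Exchange of paths.** Fix $x$ with $y\le x\le y+d-\ell$. Let $S'$ be an independent walk in an independent environment, started and reflected at $x$ and stopped at $x+\ell$. Its duration $T'$ has law $w_\ell$. Call a level $a\in(x,x+\ell]$ *common* if neither path ever steps from $a$ to $a-1$.

For each path, let $Z_a$ be the number of steps from $a$ to $a-1$. Read from right to left, this is the branching Markov chain of [KKS]: given $Z_a$ and $\omega_{a-1}$, the variable $Z_{a-1}$ is a sum of $Z_a+1$ independent geometric variables on $\mathbb Z_+$ with mean $\rho_{a-1}$. In particular,
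$$\mathbb E[Z_{a-1}\mid Z_a]=\phi(1)(Z_a+1),\qquad\phi(1)<1,\qquad\mathbb EZ_{x+\ell}\le C.$$
So the pair of chains has a geometric drift towards a finite set, from which it jumps to $(0,0)$ with probability bounded below. Hence a common level exists with probability at least $1-Ce^{-c\ell}$.

Take the smallest common level $a$, and exchange the parts of the two paths that follow their first visits to $a$. We obtain a path from the original starting point stopped at $x+\ell$, and an infinite path started and reflected at $x$. The earlier parts use only sites $<a$, and the later parts only sites $\ge a$. So the exchange preserves the annealed weights. It also preserves the smallest common level, so it is a bijection between the pairs of each kind that have a common level. For independent paths of the second kind, a common level also exists with probability at least $1-Ce^{-c\ell}$.

Since $y<a\le y+d$, visits to $y$ belong to the earlier parts and visits to $y+d$ to the later parts. Consider the event that $S$ satisfies $E$ and follows $E'$ from time $t+s-T'$, with $T'\le s$. It is mapped to the event that, for some $u$, the first new path satisfies $E$ and lasts $t+u$, while the second follows $E'$ from time $s-u$. For fixed $s$, these events are disjoint as $(E,E')$ varies.

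Write $\approx$ for equality up to $Ce^{-c\ell}$ in the norm $\sup_s\sum_{E,E'}|\cdot|$. Put $\mathsf f_0(s)=\widetilde{\mathbb P}_y((S_{s+i})_{i\ge0}\in E')$. The choice $x=y$ gives
$$L*w_\ell\approx\mathsf p*\mathsf f_0.$$
Here we have also discarded from $\mathsf p$ the paths that visit $y+\ell$ before time $t$, which is allowed by (2). Next apply the exchange to $\widetilde{\mathbb P}_y$, with $t=0$ and $x=y+d-\ell$. This gives $\mathsf f_0*w_\ell\approx w_d*\mathsf f$. Since $\sum_E\|\mathsf p\|_1\le1$, we get
$$L*w_\ell*w_\ell\approx\mathsf p*w_d*\mathsf f.$$
By (I), it follows that $\chi_{2R}*L\approx\mathsf p*g_d*\mathsf f$.

The same exchange, applied to $\widetilde{\mathbb P}_0$ stopped at $i+1$ and with $x=i-\ell$, preserves the sum of the two durations. This proves (10).

**Removing the blur.** Fix $\omega$. The time to go from $y$ to $y+d$ is a sum of $d$ independent crossing times. Except possibly for the first, each gives probability at least $c$ to both $1$ and $3$. So the characteristic function of the sum has modulus at most $(1-c\sin^2\theta)^{d-1}$.

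The function $s\mapsto P^s_\omega(y,y+d)$ is the convolution of this law with a function of total mass $G_{y+d}$. By Fourier inversion, convolving it with $\chi_{2R}$ changes it by at most $Ce^{-cd/R^2}G_{y+d}$ in the uniform norm. By the quenched Markov property and the disjointness of the events,
$$\sup_s\sum_{E,E'}|L(s)-(\chi_{2R}*L)(s)|\le Ce^{-cd/R^2}\,\mathbb EG_0 .$$
This proves (9). ∎

### 5.7 Conclusion of the proof of Theorem 2

Take $h$ from Lemma 6. There is $b\in(1/\kappa,1)$ such that $t_{k+1}-t_k\ge t_k^b$ for large $k$. Adding observation times only strengthens the conclusion. So, by repeatedly inserting $2t_k$ when $t_{k+1}>4t_k$, we may also assume that $t_{k+1}\le4t_k$. Choose $\beta<\kappa$ and $b_1,b_2$ with $1/\beta<b_1<b_2<b$, and put
$$R_k=t_k^{b_1/2},\qquad\ell_k=\lceil\log^2t_k\rceil.$$

We first prove that the total variation distance between the two laws of $(S_{t_k})_{k_0\le k\le n}$ tends to $0$ as $k_0\to\infty$, uniformly in $n$. Let $L^\pm(\mathbf y)$ be the probability of the value $\mathbf y=(y_{k_0},\dots,y_n)$. For $k>k_0$ put $\Delta_k=t_k-t_{k-1}$ and $d_k=y_k-y_{k-1}$. Put also $\Delta_{k_0}=t_{k_0}$ and $d_{k_0}=y_{k_0}$. Call $\mathbf y$ *good* if $t_k^{b_2}\le d_k\le\Delta_k$ for all $k$.

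#### Good values are typical

We use the annealed slowdown estimate of Fribergh, Gantert and Popov [FGP, Theorem 1.3 of the arXiv version]: in the transient case of (H), for $0<\upsilon<1\wedge\kappa$,
$$\mathbb P(T_{\lfloor u^\upsilon\rfloor}>u)=u^{-(\kappa-\upsilon)+o(1)}\qquad(u\to\infty).$$
Choose $b_2<b_3<b_4<b$. For $\tau$ a power of $2$, cover $[0,2\tau]$ by consecutive intervals of length $\lfloor\tau^{b_3}\rfloor$. The probability that one of them takes longer than $\tau^{b_4}$ to cross is at most $\tau^{1-\kappa b_4+o(1)}$. By (2), the probability of backtracking by $\log^2\tau$ from some level in $[0,2\tau]$ is at most $C\tau e^{-c\log^2\tau}$.

Both bounds are summable over $\tau$. When neither event occurs and $\tau/2<t_k\le\tau$ is large, the walk crosses a whole new interval between $t_{k-1}$ and $t_k$, so $S_{t_k}-S_{t_{k-1}}\ge t_k^{b_2}$. Also, $S_t/t$ has a positive limit [So]. Hence, under both laws, the snapshots are good with probability tending to $1$ as $k_0\to\infty$, uniformly in $n$. All sums over $\mathbf y$ below are restricted to good values.

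#### The intermediate likelihoods

For the gap ending at $t_k$, let $\mathsf p_k^\pm$, $\mathsf g_k^\pm=g^\pm_{d_k}$ and $\mathsf f_k^\pm$ be the three factors of Lemma 7, with parameters $R_k,\ell_k$. Here $E$ prescribes the snapshots of index $<k$, and $E'$ those of index $\ge k$. For $k=k_0$ we take $t=y=0$. We have
$$\sum_{y_{<k}}\|\mathsf p_k^\pm\|_1\le1,\qquad\sum_{y_{>k}}\mathsf f_k^\pm(s)\le\widetilde{\mathbb P}_0^\pm(S_s=\ell_k).$$
The last function has total mass $\mathbb E^\pm G_0\le C$. With (14), for any choice of signs, this gives
$$\sup_s\sum_{y_{\le k}}|(\mathsf p_k*\mathsf g_k)(s)|\le C,\qquad\sup_{s,\,y_{k-1}}\ \sum_{y_{\ge k}}|(\mathsf g_k*\mathsf f_k)(s)|\le C.\tag{23}$$

Define
$$H_k^\pm(\mathbf y)=(\mathsf p_k^+*\mathsf g_k^\pm*\mathsf f_k^-)(\Delta_k).$$
We pass from $L^-$ to $L^+$ through $H_{k_0}^-,H_{k_0}^+,H_{k_0+1}^-,\dots,H_n^+$. Each use of Lemma 7 below is followed by at most three summations over $O(t_k)$ positions. Since $d_k/R_k^2\ge t_k^{b_2-b_1}$, the resulting error is at most
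$$\epsilon_k=Ct_k^3\exp(-c\log^2t_k).$$

#### Replacing one gap

Write $\ell=\ell_k$, $R=R_k$ and $v^\pm=w_\ell^\pm$. For $d\ge\ell$, put
$$\mathsf e_d=w_d^+*v^--v^+*w_d^-=\sum_{i=\ell}^{d-1}\big(w_{i+1}^+*w^-_{d+\ell-i-1}-w_i^+*w^-_{d+\ell-i}\big).$$
By (10), the $i$-th summand convolved with $v^+*v^-$ equals
$$w_i^+*w^-_{d+\ell-i-1}*\big(w_{\ell+1}^+*v^--v^+*w_{\ell+1}^-\big),$$
up to $Ce^{-c\ell}$ in $\ell^1$. By (7), the last factor has norm at most $CR^{-2\beta}$ after convolution with $\chi_R$. For fixed $i$ and $s$, we have $\sum_{d>i}(w_i^+*w^-_{d+\ell-i-1})(s)\le1$. Therefore
$$\sup_s\sum_{d=\ell}^{\Delta_k}|(\chi_R*v^+*v^-*\mathsf e_d)(s)|\le C\Delta_kR^{-2\beta}+\epsilon_k .$$
Moreover,
$$\widehat g_d^{\,+}-\widehat g_d^{\,-}=\widehat\chi_{2R}\left(\frac{\widehat{\mathsf e}_d}{(\widehat v^{\,+})^2\,\widehat v^{\,-}}+\widehat w_d^{\,-}\,\frac{\widehat v^{\,-}-\widehat v^{\,+}}{\widehat v^{\,+}(\widehat v^{\,-})^2}\right).$$
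By (I) and (7), a bound of the same order holds for $\sup_s\sum_{d=\ell}^{\Delta_k}|g_d^+(s)-g_d^-(s)|$. It follows that
$$\sum_{\mathbf y}|H_k^+-H_k^-|\le C\Delta_kR_k^{-2\beta}+\epsilon_k.\tag{24}$$

#### Passing one snapshot

Let $k<n$ and $W^\pm=W^\pm_{\ell_k,\ell_{k+1}}$. Define
$$\widetilde H^\pm=\sum_{s,s'}(\mathsf p_k^+*\mathsf g_k^+)(\Delta_k-s)\,W^\pm(s,s')\,(\mathsf g_{k+1}^-*\mathsf f_{k+1}^-)(\Delta_{k+1}-s').$$
Apply Lemma 7 to the reflected walk defining $\mathsf f_k^-(s)$, in the gap that follows its snapshot at $y_k$. This gives $\sum_{\mathbf y}|H_k^+-\widetilde H^-|\le\epsilon_k$.

Apply it also to $\mathsf p_{k+1}^+(s')$, in the gap ending at $t_k$. Here $E'$ is the set of paths from $y_k$ that first reach $y_k+\ell_{k+1}$ at time $s'$. This gives $\sum_{\mathbf y}|H_{k+1}^--\widetilde H^+|\le\epsilon_k$.

Convolution with $\chi_{R_k}$ fixes both $\mathsf g_k^+$ and $\mathsf g^-_{k+1}$. So we may blur $W^\pm$ in both variables without changing $\widetilde H^\pm$. By (8) and (23),
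$$\sum_{\mathbf y}|H_k^+-H_{k+1}^-|\le CR_k^{2-2\beta}+2\epsilon_k.\tag{25}$$

#### The two ends

By Lemma 7, $L^-$ is within $\epsilon_{k_0}$ of $(\mathsf p_{k_0}^-*\mathsf g_{k_0}^-*\mathsf f_{k_0}^-)(\Delta_{k_0})$. The functions $\mathsf p^\pm_{k_0}$ are the laws of $T_{\ell_{k_0}}$, and have means $O(\ell_{k_0})$. By (12), (13) and (23),
$$\sum_{\mathbf y}|L^--H_{k_0}^-|\le C\ell_{k_0}/R_{k_0}+\epsilon_{k_0}.$$
At the other end, $\mathsf f_n^\pm(s)=\sum_{s'}W^\pm_{\ell_n,\ell_n}(s,s')$. So Lemma 7, (8) and (23) give
$$\sum_{\mathbf y}|L^+-H_n^+|\le CR_n^{2-2\beta}+\epsilon_n .$$

Add these two bounds to (24) and (25), and use $R_k^2\le\Delta_k$. We obtain
$$\sum_{\mathbf y}|L^+-L^-|\le C\frac{\ell_{k_0}}{R_{k_0}}+C\sum_{k\ge k_0}\big(\Delta_kt_k^{-b_1\beta}+\epsilon_k\big)\le C\frac{\ell_{k_0}}{R_{k_0}}+Ct_{k_0}^{1-b_1\beta}.$$
This tends to $0$ because $b_1\beta>1$. Hence the two laws of $(S_{t_k})_{k\ge1}$ agree on tail events.

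#### Absolute continuity

Let $\mathcal Y$ be the set of sequences of snapshots that a nearest-neighbour path from $0$ can produce. Let $\mathcal N\subset\mathcal Y$ be a measurable set that is null for $\mathbb P^{\nu^+}$. Let $\overline{\mathcal N}$ be the set of sequences in $\mathcal Y$ that agree with an element of $\mathcal N$ from some index on.

Under $\mathbb P_\omega$, the snapshots form a Markov chain and every admissible initial segment has positive probability. So replacing one initial segment by another with the same length and endpoint maps null sets to null sets. There are countably many such replacements, so $\overline{\mathcal N}$ is null for $\mathbb P^{\nu^+}$. It is a tail event, so it is also null for $\mathbb P^{\nu^-}$, and so is $\mathcal N$. Exchanging the signs completes the proof. ∎

## References

[AE] O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. *Israel J. Math.* 142, 2004.

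[An] P. Andreoletti. Sinai's walk: a statistical aspect. arXiv:math/0612209.

[BBCMM] V. Baldazzi, S. Bradde, S. Cocco, E. Marinari and R. Monasson. Inferring DNA sequences from mechanical unzipping data: the large-bandwidth case. *Phys. Rev. E* 75, 2007.

[CFLL] F. Comets, M. Falconnet, O. Loukianov and D. Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. *Stochastic Process. Appl.* 126, 2016.

[CFLLM] F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. *Stochastic Process. Appl.* 124, 2014.

[CLNP] C. de Calan, J.-M. Luck, T. M. Nieuwenhuizen and D. Petritis. On the distribution of a random variable occurring in 1D disordered systems. *J. Phys. A* 18, 1985.

[DH] B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16, 1983.

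[DL] R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. *Stochastic Process. Appl.* 128, 2018. arXiv:1606.03848.

[Du] C. Duval. When is it no longer possible to estimate a compound Poisson process? *Electron. J. Stat.* 8, 2014.

[FGP] A. Fribergh, N. Gantert and S. Popov. On slowdown and speedup of transient random walks in random environment. *Probab. Theory Related Fields* 147, 2010. arXiv:0806.0790.

[GGG] G. Genovese, G. Giacomin and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. *Comm. Math. Phys.* 351, 2017.

[GN] N. Gantert and J. Nagel. Reconstructing the environment seen by a RWRE. arXiv:1309.3175.

[Ha] B. Havret. Regular expansion for the characteristic exponent of a product of 2×2 random matrices. arXiv:1804.06166.

[HLM] A. Havet, M. Lerasle and É. Moulines. Density estimation for RWRE. arXiv:1806.05839.

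[JL] J. Jalowy and M. Löwe. Reconstructing a (recurrent) random environment from a single trajectory of random walk in random environment with errors. arXiv:2008.12043.

[KKS] H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. *Compositio Math.* 30, 1975.

[KM] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[Ko] M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21, 1976.

[So] F. Solomon. Random walks in a random environment. *Ann. Probab.* 3, 1975.
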